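# Beating the Cost of k Matrix-Vector Products on Meshes of Any Dimension, in Exact Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-th iterate of a Krylov subspace method is a vector $f(A)x$, where $f$ has degree at most $k$. On a mesh with $N$ unknowns it is normally computed in $\Theta(Nk)$ operations. Communication-avoiding algorithms reorder these operations without reducing their number. We show that the number can be reduced by a power of $k$.

Let $A$ have variable coefficients on a $d$-dimensional mesh of side $n$, with nonzero couplings in one extreme direction of its stencil. For $k\le n$ we compute $f(A)x$ exactly, over any field, in $O(Nk^{1-\delta})$ operations including setup. Here $\delta>0$ depends only on $d$. The bound is $O(Nk^{0.865})$ in 2D and $O(Nk^{0.973})$ in 3D. It also covers Krylov moments and the $k$-th conjugate gradient iterate. Once $k$ exceeds a fixed power of the fast memory size $M$, the data movement falls below the Hong–Kung bound for the conventional computation.

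We also treat arbitrary entries on any bounded-degree graph whose $m$-vertex subgraphs have separators of size $O(m^{1-\eta})$. Here the algorithm is approximate: its output tends to $f(A)x$ as a parameter $\varepsilon$ tends to $0$. It takes $O(Nk^{1-\delta}\log N)$ operations for $k\le N$, independently of $\varepsilon$. A variant moves $O(N+Nk/M^{\eta})$ words after a one-time setup, provided $M$ lies between $\log N$ and a small power of $N$.

All bounds count exact field operations. We make no claim of floating point stability.

## 1 Introduction

We want to carry out $k$ steps of a Krylov subspace method (KSM) for asymptotically less than $k$ times the cost of one step.

Demmel, Hoemmen, Mohiyuddin and Yelick [9] made this possible for communication, over a limited range of $k$. On a $d$-dimensional mesh their algorithm SA2 reads the matrix about once while advancing up to roughly $M^{1/d}$ steps. Two limits remain.

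1. The arithmetic stays proportional to $k$, and for larger $k$ so does the communication. Hong and Kung [13] showed that no reordering of the usual computation improves on $Nk/M^{1/d}$ words.
2. The $k$-step neighborhood of each row block must be small. A low surface-to-volume ratio does not guarantee this on a general graph.

Writing out the basis $[x,Ax,\dots,A^kx]$ takes $Nk$ operations. A solver such as conjugate gradients, however, needs only the moments $x^TA^jx$ and one linear combination $f(A)x$. We show that both are cheaper than the basis.

| Matrices | Output | Cost |
|---|---|---|
| 2D mesh, nonzero extreme couplings, $k\le n$ | exact | $O(Nk^{0.865})$ operations |
| 3D mesh, same conditions | exact | $O(Nk^{0.973})$ operations |
| Mesh of any fixed dimension, same conditions | exact | $O(Nk^{1-\delta})$ operations |
| Bounded degree, $m^{1-\eta}$ separators, $k\le N$ | limit as $\varepsilon\to0$ | $O(Nk^{1-\delta}\log N)$ operations |
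| Same graphs, $\log N\le M\le N^c$, after setup | limit as $\varepsilon\to0$ | $O(N+Nk/M^\eta)$ words |

The first three rows cover every 2D and 3D model problem of [9] whose stencil entries are nonzero. The last two include bounded-degree planar graphs and well-shaped unstructured meshes [20].

The idea is as follows. A small tile of the mesh applies the same linear map at every time step. If its inputs were known for many steps at once, fast matrix multiplication would process them together and skip the tile's interior. They are not known, because neighboring tiles feed each other at every step. We remove this feedback by solving each equation for a neighboring unknown instead of the central one. The tiles then depend on each other acyclically. The feedback that remains lies on the boundary of the mesh, where it is cheap to resolve.

These are complexity results, and we do not propose them as floating point algorithms. Eliminating in this order can amplify rounding errors exponentially, and a small $\varepsilon$ causes heavy cancellation. We claim no bit complexity bound over $\mathbb R$ or $\mathbb Q$. Over a fixed finite field, the exact algorithm has no such difficulty.

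Section 2 treats meshes and Section 3 treats general graphs. Section 4 applies the results to KSMs. Section 5 discusses related work.

### 1.1 Model Problems

Let $V=\{1,\dots,n\}^d$ and $N=n^d$. A *stencil* is a finite set $\mathcal S\subset\mathbb Z^d$ containing $0$. A matrix over a field $\mathbb F$ has stencil $\mathcal S$ if
$$(Au)_v=\sum_{s\in\mathcal S}a_{v,s}u_{v+s},$$
with $a_{v,s}=0$ when $v+s\notin V$. The coefficients may differ from point to point.

**Definition 1.** $A$ is *marchable* if the convex hull of $\mathcal S$ has a vertex $e\ne0$ such that $a_{v,e}\ne0$ whenever $v,v+e\in V$.

For example, a 7 point matrix is marchable if all its couplings to the east neighbor are nonzero. Its other entries are unrestricted.

Our algorithms are straight-line programs over $\mathbb F$. We count every operation on the entries of $A$, $x$ and $f$, but not the time to generate the program from the sparsity pattern. A word is one field element. Constants may depend on the stencil, the graph class and the exponents. The notation $\tilde O$ hides powers of $\log k$.

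For $f(t)=\sum_{j\le k}f_jt^j$, put $\tilde f(z)=\sum_jf_jz^{k-j}$. Let $U$ be the vector of power series satisfying
$$U=\tilde f(z)\,x+zAU. \tag{1}$$
The coefficient of $z^k$ in $U$ is $f(A)x$.

We use two published facts. Products and quotients of power series of length $\ell$ cost $\ell\log^{O(1)}\ell$ operations [8]. Also, for every $\mu>0$ there is a $\chi\ge1$ such that a $P\times P$ matrix can be multiplied by a $P\times P^\chi$ matrix by a bilinear algorithm with $O(P^{\chi+1+\mu})$ operations [19]. We call such a pair $(\chi,\mu)$ *admissible*. In particular, $(1,\mu)$ is admissible when $\mu>\omega-2$, where $\omega<2.372$ is the exponent of matrix multiplication [2].

**Lemma 1.** Let $(\chi,\mu)$ be admissible. Let $\Gamma$ be a $P\times P$ polynomial matrix of degree $O(\ell)$, and let $u$ be a polynomial vector of degree $O(\tau)$, where $\tau/\ell=\Omega(P^\chi)$. Then $\Gamma u$ costs $O(\tau P^{1+\mu}\log^{O(1)}\ell)$ operations.

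**Proof:** Cut $u$ into $O(\tau/\ell)$ pieces of length $\ell$, and make them the columns of a polynomial matrix. Multiply by $\Gamma$ in groups of $\lceil P^\chi\rceil$ columns, running the bilinear algorithm over $\mathbb F[z]$. Each of its operations costs $\ell\log^{O(1)}\ell$. Then shift and add the resulting columns. □

## 2 Meshes

**Theorem 1.** Fix $d\ge2$, a stencil, and an admissible pair $(\chi,\mu)$ with $\theta=1-(d-1)\mu>0$. Put $\beta=1+\chi(d-1)$, and fix
$$0<\delta<\frac{\theta}{d\beta+\theta}.$$
For every marchable $A$, every $x$, and every $f$ of degree at most $k$, the vector $f(A)x$ can be computed exactly in
$$O\big(Nk/\min(k,n)^{\delta}\big)$$
operations. The only input-dependent divisors are the entries $a_{v,e}$.

A suitable pair exists for every $d$. The pair $(1,0.372)$ gives $\theta=0.628$ in 2D and $\theta=0.256$ in 3D. This allows $\delta=0.135$ and $\delta=0.027$, respectively. The bound $\omega\le9/4$ over $\mathbb C$ in the preprint [23] would improve the exponents of $k$ to $0.843$ and $0.948$. We do not rely on it.

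### 2.1 1D meshes

The tridiagonal case shows the method, although faster algorithms are known for it. Put $y_v=z^vU_v$, which delays each point in proportion to its position. Equation (1) becomes
$$y_v=z^v\tilde f x_v+a_{v,1}\,y_{v+1}+z\,a_{v,0}\,y_v+z^2a_{v,-1}\,y_{v-1}.$$
The coupling to the right neighbor now carries no power of $z$, so we can solve for $y_{v+1}$ without dividing by $z$.

Given the series $y_1$, we can compute $y_2,y_3,\dots$ from left to right, for many time steps at once. The correct $y_1$ is the one that makes the fictitious value $y_{n+1}$ vanish. All the feedback has been moved into this one boundary equation.

### 2.2 Marching in d dimensions

We first reduce Theorem 1 to the case of a single box with sides $O(k)$.

If $k>n$, write $f(t)=\sum_jt^{jn}f^{(j)}(t)$ with $\deg f^{(j)}<n$. Horner's rule then uses $O(k/n)$ problems of degree at most $n$.

If $k\le n$, use the ghost zones of PA1 [9]. Cut $V$ into $O(N/k^d)$ boxes with sides between $k$ and $2k$. Enlarge each box by $k$ stencil radii within $V$. On the original box, $f(A)x$ is determined by the principal submatrix on the enlarged box, and this submatrix is marchable.

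So we now let $V$ be a box with sides $O(k)$, and we aim for $O(k^{d+1-\delta})$ operations.

Choose an integer linear form $h$ with $h(e)>h(s)$ for all other $s\in\mathcal S$. Put $\lambda=h(e)\ge1$ and $\hat h(v)=h(v)-\min_Vh$. In a new variable $\zeta$, define
$$y_v=\zeta^{\hat h(v)}U_v(\zeta^\lambda),\qquad \varphi_v=\zeta^{\hat h(v)}\tilde f(\zeta^\lambda)x_v.$$
Equation (1) becomes
$$y_v=\varphi_v+a_{v,e}\,y_{v+e}+\sum_{s\ne e}a_{v,s}\,\zeta^{\lambda-h(s)}y_{v+s}. \tag{2}$$
Every exponent $\lambda-h(s)$ in the sum is positive. The answer at $v$ is the coefficient of $\zeta^{\lambda k+\hat h(v)}$ in $y_v$. It therefore suffices to work modulo $\zeta^L$ for some $L=O(k)$.

A *line* is a maximal sequence $v,v+e,v+2e,\dots$ in $V$. Its first point is its *inlet*. The point after its last point lies outside $V$ and is its *outlet*. There are $O(k^{d-1})$ lines, each of length $O(k)$. Let $V^+$ be $V$ together with the outlets.

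Assign an arbitrary vector of series $\sigma$ to the inlets. To *march* is to define all other values on $V^+$, in order of increasing $h$, by
$$y_{v+e}=a_{v,e}^{-1}\Big(y_v-\varphi_v-\sum_{s\ne e}a_{v,s}\,\zeta^{\lambda-h(s)}y_{v+s}\Big),\qquad v\in V. \tag{3}$$
When $v+e$ is an outlet, we replace $a_{v,e}^{-1}$ by $1$. The outlet values have the form
$$\Phi(\zeta)\sigma+\psi,$$
where $\Phi$ is a square polynomial matrix indexed by the lines. The marched values solve (2) exactly when all outlet values vanish.

**Lemma 2.** The matrix $\Phi(0)$ is diagonal and invertible. For any $\tau\ge1$, the matrix $\Phi\bmod\zeta^\tau$ has $O(k^{d-1}\tau^d)$ possibly nonzero coefficients and can be computed in $O(k^d\tau^d)$ operations.

**Proof:** With $\varphi=0$ and $\zeta=0$, equation (3) reads $y_{v+e}=a_{v,e}^{-1}y_v$. This proves the first claim.

To find one column of $\Phi$, march with $\varphi=0$, the value $1$ at one inlet, and $0$ at the others. Each step that changes lines costs at least one factor of $\zeta$. It also changes the coset in $\mathbb Z^d/\mathbb Ze$ by an element of $-\mathcal S$.

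Sums of fewer than $\tau$ such elements lie in a cube of side $O(\tau)$, which meets $O(\tau^{d-1})$ cosets. Each coset contains at most one line, since $V$ is a box. So modulo $\zeta^\tau$ the march is confined to $O(\tau^{d-1})$ lines.

The column therefore has $O(\tau^d)$ coefficients. It takes $O(\tau)$ operations at each of $O(k\tau^{d-1})$ points. There are $O(k^{d-1})$ columns. □

In particular, $\Phi\sigma+\psi=0$ has a unique power series solution. That solution must consist of the true inlet values.

### 2.3 Tiles

For a sufficiently large integer $C\ge2$, the forms $\xi_i(v)=C\,h(v)+v_i$ satisfy $\xi_i(e-s)>0$ for all $i$ and all $s\in\mathcal S\setminus\{e\}$. They are linearly independent, because their determinant is $1+C\,h(1,\dots,1)\ne0$.

Fix an integer $\ell\le k$. A *tile* is the set of points of $V^+$ with given indices $\lfloor\xi_i(v)/\ell\rfloor$, $i=1,\dots,d$. There are $O((k/\ell)^d)$ tiles, each of diameter $O(\ell)$. Every dependency in (3) increases every $\xi_i$. Hence the tiles can be processed in order of the sum of their indices.

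The *inputs* of a tile are:

- the values outside it that are used in (3) to compute its points;
- the values at the inlets it contains;
- the single series $\zeta^{h_0}\tilde f(\zeta^\lambda)$, where $h_0$ is the least $\hat h(v)$ among the sources $\varphi_v$ that it uses.

Its *outputs* are the values at its outlets and the values that other tiles use.

**Lemma 3.** A tile has $O(\ell^{d-1})$ inputs and outputs. Each value in it is a combination of its inputs, with polynomial coefficients of degree at most some $D=O(\ell)$. The matrix $\Gamma$ mapping inputs to outputs can be computed in $O(\ell^{2d})$ operations.

**Proof:** The injective map $\xi$ sends the tile into an integer cube of side $\ell$. Values exchanged with other tiles lie within distance $O(1)$ of the faces of this cube. Also, only $O(\ell^{d-1})$ lines meet the tile, and each has one inlet and one outlet. This gives the count.

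In (3), the exponent of $\zeta$ attached to a dependency is at most the increase in $h$ along it. The form $h$ varies by $O(\ell)$ over the tile and its neighboring points. Each source used is the last input times a monomial of degree $O(\ell)$. This gives the degree bound.

To compute $\Gamma$, march through the tile once for each input. Each march handles $O(\ell^d)$ polynomials of length $O(\ell)$. □

### 2.4 The algorithm

Divide the powers of $\zeta$ into windows of length $\tau=\lceil\ell^\beta\rceil$. A *sweep* for the window $[t,t+\tau)$ visits the tiles in order and computes their output coefficients in that window. By Lemma 3, a tile needs only its input coefficients in $[t-D,t+\tau)$.

```
Alg MA: Marching Algorithm for f(A)x on a box
  compute Γ for every tile, and compute Φ mod ζ^τ
  for t = 0, τ, 2τ, ..., while t < L
     ... σ and all tile outputs are correct mod ζ^t
     sweep [t, t+τ), with the coefficients of σ in this window set to 0
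     ... the outlet values are now ζ^t ρ mod ζ^(t+τ)
     solve Φ σ' = −ρ mod ζ^τ by forward substitution
     σ = σ + ζ^t σ'
     sweep [t, t+τ) again, overwriting the first sweep
  endfor
  in each tile, recover the coefficient of ζ^(λk+ĥ(v)) in each y_v
```

**Proof of Theorem 1:** We first check the loop invariant. Suppose $\sigma$ is correct modulo $\zeta^t$. The first sweep computes $\Phi\sigma+\psi$ modulo $\zeta^{t+\tau}$, and this is divisible by $\zeta^t$. The update makes it zero modulo $\zeta^{t+\tau}$.

Since $\Phi(0)$ is invertible, the new $\sigma$ is correct modulo $\zeta^{t+\tau}$. The update changes no coefficient below $\zeta^t$. So the second sweep makes all tile outputs correct to the same order.

Next we count operations. Apply Lemma 1 with $P=\Theta(\ell^{d-1})$, noting that $\tau/\ell=\Theta(P^\chi)$. One tile in one sweep costs
$$\tilde O\big(\tau\,\ell^{(d-1)(1+\mu)}\big)=\tilde O\big(\tau\,\ell^{d-\theta}\big).$$
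There are $O(k/\tau)$ sweeps, since we will have $\tau=O(k)$.

By Lemma 2, forward substitution costs $O(k^{d-1}\tau^d)$ for each of the $O(k)$ coefficient vectors of $\sigma$.

In the last step, the indices wanted from one tile lie in an interval of length $O(\ell)$. By Lemma 3 they depend on only $O(\ell)$ consecutive coefficients of each input. One march through the tile on these coefficients costs $O(\ell^{d+1})$.

The totals are as follows.

| Step | Operations for one box |
|---|---|
| Tile matrices | $O(k^d\ell^d)$ |
| $\Phi\bmod\zeta^\tau$ | $O(k^d\tau^d)$ |
| All sweeps | $\tilde O(k^{d+1}\ell^{-\theta})$ |
| All forward substitutions | $O(k^d\tau^d)$ |
| Recovering the answer | $O(k^d\ell)$ |

Take $\ell=\lfloor k^{1/(d\beta+\theta)}\rfloor$. Every entry is then $\tilde O(k^{d+1-\theta/(d\beta+\theta)})$, which is $O(k^{d+1-\delta})$. □

### 2.5 Communication and zero couplings

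Each operation moves at most $O(1)$ words. So for $k\le n$, Alg MA moves $O(Nk^{1-\delta})$ words, whatever the size of fast memory. This is $o(Nk/M^{1/d})$ when $k^\delta/M^{1/d}\to\infty$. There is no conflict with [13], whose bound concerns schedules of the conventional computation graph.

If $A$ is not marchable, choose an offset $e$ outside the convex hull of $\mathcal S$, and let $E$ be the shift by $e$. Then $A+\varepsilon E$ is marchable for every $\varepsilon\ne0$. Alg MA returns $f(A+\varepsilon E)x$ with the same exponents. The next section extends this kind of approximation to graphs that have no lines.

## 3 General Graphs

Let $\mathcal G$ be a class of graphs of bounded degree that is closed under taking subgraphs. Assume that for some $0<\eta<1$, each $m$-vertex member has $O(m^{1-\eta})$ vertices whose removal leaves components of size at most $2m/3$. The undirected graph $G$ of $A$ belongs to $\mathcal G$ and has $N$ vertices. The entries of $A$ are arbitrary.

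An *$\varepsilon$-algorithm* has an extra input $\varepsilon\ne0$, which is its only input-dependent divisor. Its output is a polynomial in $\varepsilon$ whose value at $0$ is the desired answer. Over $\mathbb R$ or $\mathbb C$, it reaches any accuracy with the same number of operations.

**Theorem 2.** There are constants $\delta,c>0$, depending only on $\mathcal G$, for which the following hold.

**(a)** An $\varepsilon$-algorithm computes $f(A)x$ in $O\big(Nk\log N/\min(k,N)^\delta\big)$ operations, including setup.

**(b)** Suppose $\log N\le M\le N^c$ and $M$ exceeds a constant. After a setup of $NM^{O(1)}$ operations that depends only on $A$, $k$ and $M$, an $\varepsilon$-algorithm computes $f(A)x$ for any $f$ and $x$. It takes $O(Nk)$ operations and moves $O(N+Nk/M^\eta)$ words.

Part (b) does not use fast matrix multiplication. With $\eta=1/d$, it gives the whole class the rate of a regular $d$-dimensional mesh.

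### 3.1 Solving many systems at once

We now march along a chain of independent subproblems, joined by artificial couplings of size $\varepsilon$. Let $\Lambda=\mathbb F[z]/(z^{H+1})$.

**Lemma 4.** Let $S_1,\dots,S_\nu$ be invertible matrices of equal size over $\Lambda$, and put $\Pi=S_\nu\cdots S_1$. An $\varepsilon$-algorithm computes all the vectors $S_i^{-1}g_i$ using two matrix-vector products with each $S_i$, one with $\Pi^{-1}$, and $O(\nu)$ vector additions and scalings.

**Proof:** Define $u_\nu,\dots,u_1$ by
$$u_{\nu+1}=0,\qquad S_iu_i=g_i+\varepsilon u_{i+1}.$$
Each $u_i$ is a polynomial in $\varepsilon$ with constant term $S_i^{-1}g_i$.

These vectors also satisfy the forward recurrence $u_{i+1}=\varepsilon^{-1}(S_iu_i-g_i)$. Run it from the initial value $0$, and call the final value $\rho$. By linearity, the true initial value satisfies $\varepsilon^{-\nu}\Pi u_1+\rho=0$. Compute $u_1=-\varepsilon^\nu\Pi^{-1}\rho$ and run the recurrence again. □

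### 3.2 Cutting the graph into pieces

Ordinary ghost zones can be exponentially large on these graphs. Following [16], we keep them small by treating a few vertices, called *blockers*, separately. The next proof adapts the separator construction of [24].

We use a theorem of Dvořák and Norin [12]. For a class $\mathcal G$ as above, every complete minor whose branch sets have radius at most $\rho\ge2$ has order at most $\rho^{O(1)}$.

**Lemma 5.** Let $H\ge1$ and $0<\alpha\le1/12$. There is an $r_0=(H\alpha^{-1}\log N)^{O(1)}$ with the following property. Let $G'\in\mathcal G$ have $m$ vertices, where $12r_0\le m\le N$. Then $G'$ has a set $Y$ of at most $r_0$ vertices, and sets $W',W''$ disjoint from $Y$, such that:

1. $m/4\le|W'|,|W''|\le3m/4$ and $|W'|+|W''|\le(1+\alpha)m$;
2. every ball of radius $H$ in $G'-Y$ lies in $W'$ or in $W''$.

**Proof:** Put $\rho=4H\lceil\log_{1+\alpha}N\rceil$. Choose $q=\rho^{O(1)}$ so that $K_q$ is not a minor with branch sets of radius at most $\rho$. Put $r_0=q(1+q\rho)$.

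Maintain a live set $X$, initially all vertices. Also maintain a list of disjoint, pairwise adjacent trees outside $X$, initially empty. While $|X|>2m/3$, discard every listed tree with no neighbor in $X$, and then do one of the following.

- Suppose some nonempty $T\subset X$ with $|T|\le|X|/2$ has at most $\alpha|T|$ other vertices within distance $2H$ in $G'[X]$. Remove $T$ from $X$ and discard it.
- Otherwise, every ball in $G'[X]$ grows by a factor $1+\alpha$ in each $2H$ steps until it contains more than half of $X$. So $G'[X]$ has diameter at most $\rho$. Choose a root in $X$, and join it by paths of a breadth-first tree to a neighbor of each listed tree. Move the resulting tree from $X$ to the list.

The list is always a complete minor with branch sets of radius at most $\rho$. So it has fewer than $q$ trees, each with at most $1+q\rho$ vertices. When the loop ends, $m/3\le|X|\le2m/3$.

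Let $Y$ be the union of the listed trees, and let $X_0$ be the set of discarded vertices. Then $m/4\le|X_0|\le2m/3$. Put $W''=X$, and let $W'$ be the set of vertices within distance $2H$ of $X_0$ in $G'-Y$.

A ball of radius $H$ that meets $X_0$ lies in $W'$. Any other such ball lies in $W''$. This proves item 2.

For item 1 it suffices to show $|W'\cap X|\le\alpha m$. Take $v\in W'\cap X$ and a shortest path in $G'-Y$ from $v$ to $X_0$. All its vertices but the last lie in $X$. The last cannot lie in a discarded tree, since such trees have no live neighbors. So it lies in a discarded set $T$.

Just before $T$ was discarded, the whole path was live. Hence $v$ was among the at most $\alpha|T|$ vertices near $T$. Summing over the disjoint sets $T$ gives the bound. □

**Lemma 6.** There is an $r=(H\log N)^{O(1)}$ such that for every $R$ with $r\le R<N$, the graph $G$ has $O(N/R)$ *pieces* $W_i$ with these properties.

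1. $|W_i|\le R$.
2. Each piece has a set $Z_i$ of at most $r$ blockers, disjoint from $W_i$.
3. Every vertex outside $Z=\bigcup_iZ_i$ has a *home* piece $W_i$ containing its ball of radius $H$ in $G-Z_i$.

**Proof:** Apply Lemma 5 recursively to induced subgraphs, with $\alpha=1/(12\lceil\log_2N\rceil)$, until all sets have size at most $R$. The depth is $O(\log N)$. So the leaves have total size $(1+\alpha)^{O(\log N)}N=O(N)$. Each leaf has at least $R/4$ vertices, which bounds their number.

Let $Z_i$ be the union of the sets $Y$ at the ancestors of leaf $i$. Its size is $O(r_0\log N)$. To find the home of $v\notin Z$, descend at each node to a child containing the ball of $v$. Removing more blockers can only shrink that ball. □

### 3.3 The algorithm

Horner's rule reduces a problem of degree $k$ to $O(k/H)$ *calls* of degree at most $H\le k$. Each call solves (1) over $\Lambda$, with $H$ in place of $k$. Choose a block size $B$, put $R=Br^2H^2$, and assume
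$$N>R^2H^2. \tag{4}$$

**Pieces.** For each piece, define $U^{(i)}$ by
$$U^{(i)}=\tilde f\,x_{W_i}+zA[W_i,W_i]\,U^{(i)}+zA[W_i,Z_i]\,U_{Z_i}. \tag{5}$$
If $v$ has home $W_i$, then $U^{(i)}_v=U_v$ in $\Lambda$. Indeed, their difference is a sum over walks from $v$ that leave $W_i$ without meeting $Z_i$. Such walks have length greater than $H$, so each term is divisible by $z^{H+1}$.

**Blockers.** Let $F^{(i)}$ solve (5) with $U_{Z_i}$ replaced by $0$. For $w$ with home $W_i$,
$$U_w=F^{(i)}_w+\sum_{y\in Z_i}\gamma_{wy}(z)\,U_y,$$
where $\gamma_{wy}$ depends only on $A$. Substitute this into the rows of (1) indexed by $Z$. The result is a closed system for $U_Z$ in which every unknown on the right is multiplied by $z$.

Given $F$ at the neighbors of $Z$, forward substitution solves this system in $O(|Z|rH^2)$ operations. This is $O(N)$, since $|Z|=O(rN/R)$.

**Blocks.** In each piece, choose an *interface* $I_i$ of size $O(|W_i|/B^\eta)$ whose removal leaves components of size at most $B$. Recursive separation gives this bound [18]: the components with sizes in $[(3/2)^jB,(3/2)^{j+1}B)$ are disjoint, so the separator sizes form a geometric sum.

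Add to $I_i$ the neighbors of $Z_i$ in $W_i$, and the neighbors of $Z$ whose home is $W_i$. This adds $O(rN/R)$ vertices in all, so
$$\sum_i|I_i|=O(N/B^\eta).$$
Group the remaining components of each piece into *blocks* $J$ of size at most $2B$, with $O(N/B)$ blocks in all. Let $P_J$ be the number of interface vertices adjacent to $J$. Then $P_J=O(B)$ and $\sum_JP_J=O(N/B^\eta)$.

Eliminating the blocks from (5) leaves a system $S_iu_i=g_i$ on the interface, where
$$S_i=I-zA[I_i,I_i]-z^2\sum_JA[I_i,J]\,(I-zA[J,J])^{-1}A[J,I_i],$$
$$g_i=\tilde f x_{I_i}+zA[I_i,Z_i]\,U_{Z_i}+z\tilde f\sum_JA[I_i,J]\,(I-zA[J,J])^{-1}x_J.$$
Each $S_i$ equals $I$ at $z=0$, so it is invertible. Pad each $S_i$ with an identity block to the next power of two, and form one chain from the systems of each size.

```
Alg GA: One call on a general graph
  ... setup has computed γ and the matrix Π^(-1) of each chain
  form all g_i with zero blocker values, and solve by Lemma 4
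  solve the system for U_Z by forward substitution
  form all g_i with these blocker values, and solve by Lemma 4
  recover the coefficient of z^H inside each block
  read the answer at each vertex from its home piece, or from U_Z
```

Every step except the use of Lemma 4 is an exact polynomial map. Hence Alg GA, and any Horner composition of its calls, is an $\varepsilon$-algorithm.

The setup takes $N(RH)^{O(1)}$ operations by dense arithmetic. It needs no input-dependent division, because every matrix inverted has constant term $I$. In each call, the products with all the matrices $\Pi^{-1}$ cost $O(R^2H^2)$, which is $O(N)$ by (4). So the work outside the blocks is
$$O(N+NH/B^\eta) \tag{6}$$
per call. Each block is used $O(1)$ times per call.

**Proof of Theorem 2(a):** Take an admissible pair with $\mu=\eta/2$ and integer $\chi\ge2$. Increasing $\chi$ preserves admissibility, so such a pair exists. Put $m=\min(k,N)$, $B=\lfloor m^{c_0}\rfloor$ and $H=B^{\chi+1}$, for a small constant $c_0>0$.

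First suppose that $B\ge\log N$ and that $m$ exceeds a constant. Then $R=B^{O(1)}$. For small enough $c_0$, we have $H\le k$, condition (4) holds, and the setup costs $O(Nm^{1/2})$.

During setup, write $(I-zA[J,J])^{-1}$ as its adjugate divided by its determinant $q_J(z)$. Both have degree $O(B)$, and $q_J(0)=1$. Also store the numerator of the term of $S_i$ that belongs to $J$. A block is then used in three ways.

- *Applying its term of $S_i$.* Multiply by the $P_J\times P_J$ numerator using Lemma 1, and divide $P_J$ series by $q_J$. This costs $\tilde O(HP_JB^\mu)$.
- *Forming its term of $g_i$.* Multiply $x_J$ by the adjugate and then by $A[I_i,J]$. Multiply the $P_J$ resulting polynomials by $z\tilde f/q_J$. This costs $\tilde O(B^3+H(P_J+1))$.
- *Recovering its answer.* Divide $\tilde f$ and the $P_J$ adjacent interface series by $q_J$. Only their last $O(B)$ coefficients contribute to $z^H$ through the adjugate. The cost is the same as in the previous case.

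Summing over blocks and adding (6), one call costs
$$\tilde O(NB^2+NHB^{-\eta/2})=O(NHB^{-\eta/3}).$$
Here the hidden logarithms are powers of $\log B$. The $O(k/H)$ calls and the setup together cost $O(Nk/m^\delta)$, with $\delta=c_0\eta/3$.

In the remaining cases $m^\delta=O(\log N)$, and the conventional algorithm meets the stated bound. □

**Proof of Theorem 2(b):** Take $B$ to be a small constant multiple of $M$, and put $H=\min(k,\lceil M^\eta\rceil)$. Since $M\ge\log N$, we have $R=M^{O(1)}$. So (4) holds when $c$ is small enough, and the setup costs $NM^{O(1)}$.

For each use of a block, load its matrix entries and run $H$ conventional steps in fast memory. Read and update the adjacent interface coefficients as they are needed. This takes $O(BH)$ operations and moves $O(B+H(P_J+1))$ words.

Together with (6), a call takes $O(NH)$ operations and moves $O(N+NH/B^\eta)=O(N)$ words. There are $O(k/H)=O(1+k/M^\eta)$ calls. □

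We do not know how to remove $\varepsilon$ from Theorem 2 at these costs. Interpolating in $\varepsilon$ would lose the savings. Neither theorem applies to expander graphs.

## 4 Krylov Subspace Methods

**Corollary 1.** Let $A$ be marchable. For any $w$ and $x$, all the moments $w^TA^jx$ with $j\le k$ can be computed within the bound of Theorem 1. Suppose also that $A$ is real symmetric positive definite and that conjugate gradients does not terminate before step $k$. Then its $k$-th iterate can be computed within the same bound.

**Proof:** The moments are the partial derivatives of $w^Tf(A)x$ with respect to $f_0,\dots,f_k$. By the Baur–Strassen theorem [4], all partial derivatives of a straight-line program cost a constant multiple of its length.

For conjugate gradients, let $b$ be the initial residual and put $m_j=b^TA^jb$. The correction after $k$ steps is $\sum_{j<k}c_jA^jb$, where
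$$\sum_{j<k}m_{i+j+1}\,c_j=m_i\qquad(0\le i<k).$$
This nonsingular Hankel system costs $\tilde O(k)$ to solve [6]. One more use of Theorem 1 gives the correction. □

For example, the $n$-th conjugate gradient iterate for a marchable matrix on an $n\times n\times n$ mesh costs $O(n^{3.973})$ operations instead of $\Theta(n^4)$.

**Corollary 2.** Let $A$ be real symmetric with graph in $\mathcal G$ and eigenvalues in a known interval $[1,\kappa]$. Let $0<\mathrm{tol}<1$, put $k=\lceil\sqrt\kappa\,\ln(4/\mathrm{tol})\rceil$, and assume $k\le N$. For sufficiently small $\varepsilon$, the algorithm of Theorem 2(a) solves $Ay=b$ to relative residual $\mathrm{tol}$ in $O(Nk^{1-\delta}\log N)$ exact real operations.

**Proof:** Chebyshev iteration provides a polynomial $f$ of degree less than $k$ with $|1-tf(t)|\le\mathrm{tol}/2$ on $[1,\kappa]$. Its coefficients cost $\tilde O(k)$ by the doubling formulas. The output of the algorithm tends to $f(A)b$ as $\varepsilon\to0$. □

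## 5 Related Work

**Communication.** The matrix powers algorithms of [9] perform $\Theta(Nk)$ operations, and Hong and Kung [13] bound the data movement of any schedule of that computation. Leiserson, Rao and Toledo [16] introduced blocking covers, which use linearity to reduce communication further. For planar graphs they obtain $O(N+Nk\log N/M^{1/4})$ words. Knight, Carson and Demmel [15] extend this idea to sparse matrices with a low-rank correction.

Theorem 2(b) reaches the denominator $M^{1/2}$ for bounded-degree planar graphs. Unlike [16], it is approximate, needs a substantial setup, and assumes that $N$ is a large power of $M$. Our treatment of blockers is due to [16], and Lemma 5 adapts Plotkin, Rao and Smith [24].

**Arithmetic.** Constant-coefficient stencils can be advanced quickly by Fourier transforms [1]. Matrices of constant bandwidth have near-linear algorithms based on polynomial recurrences [11]. For dense matrices, Krylov iterates can be computed in about the time of a matrix multiplication [22]. We know of no published bound that improves on $O(Nk)$ by a power of $k$ for variable coefficients with $d\ge2$ and $k\le n$.

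When a positive definite matrix is available only through matrix-vector products, $\Omega(\sqrt\kappa\log(1/\mathrm{tol}))$ products are needed in the worst case [10]. Our algorithms read the entries and use the graph, so that bound does not apply to them.

**Techniques.** Marching is a classical method for elliptic equations [3]. The change of variables in (2) is a retiming [17]. Solving a series equation in windows is standard in relaxed power series arithmetic [14]. Turning repeated linear maps into one matrix product is the idea behind the composition algorithm of Brent and Kung [7]. Algorithms with a parameter $\varepsilon$ were introduced for matrix multiplication in [5]. Lemma 4 is an approximate, noncommutative analogue of Montgomery's simultaneous inversion [21].

We believe that the use of retimed marching to remove the feedback between tiles is new, as are the resulting exact bounds in every dimension and the approximate extension to all bounded-degree classes with strongly sublinear separators.
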